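# Genealogical Trees as Canonical Paths: Interacting Particle Models Compared with a Single Metropolis Chain

Claude

*Autonomous unpublished manuscript*

**Summary.** We compare a Feynman–Kac particle model having $N$ particles and $n$ generations with one reversible chain built from the same kernels. The state spaces and $N$ are arbitrary. The selection may be any unbiased rule that leaves each survivor at least a fraction $1/N$ of the total weight. Accuracy is measured by the defect $\delta$, the mean of the largest relative underestimate of the normalizing constants.

For the interacting Metropolis model with the standard ratio, started from its target, we show that the ordinary lazy Metropolis chain needs only $O(Nn)$ steps from a warm start. This holds down to an error controlled by $\delta$ and by the contraction coefficient of $n$ proposal steps. For population annealing with lazy reversible kernels, simulated tempering with balanced weights needs $O(Nn)$ steps from the same initial law, down to an error $O(\sqrt\delta)$. For an arbitrary Feynman–Kac model, a Metropolis chain in space and time with balanced weights reaches that error in $O(Nn^2)$ steps. These orders refer to a fixed accuracy, and the constants are universal.

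**Key words:** Interacting particle systems, genealogical trees, Feynman–Kac formulae, Metropolis algorithm, simulated tempering, weak Poincaré inequalities.

**MSC (2020):** 65C05, 65C35, 65C40, 60J22.

## 1 Introduction

A Metropolis ratio can decide whether one chain accepts a move. It can also serve as the fitness of an individual in a population. Del Moral and Doucet [5] showed that the second use leads to a mean field flow whose decay to equilibrium is independent of the target. Their construction later grew into sequential Monte Carlo samplers [6], which include population annealing [10].

A fast flow is useful only if a population of reasonable size can follow it. The article [5] leaves open both the precise comparison with the ordinary Metropolis chain and the best choice of selection. Behind these two problems lies one question: can some selection rule make a population cheaper than a single chain?

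We answer this question for populations that estimate their normalizing constants correctly. For the model of [5] with the standard ratio, and for population annealing with lazy reversible kernels, no admissible selection saves more than a constant factor in the number of transitions. For a general Feynman–Kac model it saves at most a factor of order $n$. The starting laws, weights and accuracies to which these statements refer are given in Theorems 1–3. The comparison holds for each model and each finite $N$, with no bound on the potentials.

The proofs rest on two facts. First, a genealogical tree uses each transition at most $N$ times as often as a stationary Metropolis step does, so ancestral lines can serve as canonical paths. Second, a selection that pushes these lines in a fixed direction makes the total weight fluctuate. Accurate populations therefore have diffusive ancestral lines, and this saves a factor $n$.

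We first describe the models and state the results, and then discuss earlier work.

Throughout, $\mathcal B_1$ is the set of measurable functions with values in $[0,1]$ on the space at hand, and $\nabla F(u,v)=F(v)-F(u)$. We put
$$\|\mu-\nu\|_{\rm tv}=\sup_{F\in\mathcal B_1}|\mu(F)-\nu(F)|,\qquad \beta(L)=\sup_{u,v}\|L(u,\cdot)-L(v,\cdot)\|_{\rm tv},$$
and $\chi^2(\mu|\pi)=\operatorname{Var}_\pi(d\mu/d\pi)$. A kernel $T$ reversible for $\pi$ has Dirichlet form $\mathcal E_T(F)=\pi(F(I-T)F)$. It is *lazy* if $T=(I+T')/2$ for a Markov kernel $T'$.

### 1.1 Description of the models and main results

Let $\pi_0,\dots,\pi_n$ be probability measures on measurable spaces $S_0,\dots,S_n$, with $n\ge1$. Let $K_p$ be a Markov kernel from $S_{p-1}$ to $S_p$, and $L_p$ one from $S_p$ to $S_{p-1}$. We assume that there are finite functions $G_p\ge0$ such that
$$\pi_p(dv)L_p(v,du)=G_p(u,v)\,\pi_{p-1}(du)K_p(u,dv).\tag{1}$$
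These are the generalized Metropolis ratios of [5, 6]. Every Feynman–Kac model with nonnegative potentials has this form on path space, where $K_p$ appends a coordinate and $L_p$ erases it. We shall use the edge measures
$$a_p(du,dv)=\pi_{p-1}(du)K_p(u,dv),\qquad c_p=(1\wedge G_p)\,a_p .$$

An *admissible $N$-particle model* consists of states $U_p^i\in S_p$ and weights $\omega_p^i\ge0$, for $1\le i\le N$. They are adapted to a filtration $\mathcal F_0\subset\mathcal F_1'\subset\mathcal F_1\subset\cdots$. With $Z_p=\sum_i\omega^i_p$, we require the following.

* **(A1)** $\mathbb E\sum_i\omega_0^i\delta_{U_0^i}=\pi_0$.
* **(A2)** Given $\mathcal F_{p-1}$, the mutations $V_p^i$ are independent with laws $K_p(U^i_{p-1},\cdot)$. They are $\mathcal F'_p$-measurable.
* **(A3)** Each particle of generation $p$ has a parent $i$ and sits at $V_p^i$. The total weight $\bar\omega_p^i$ of the children of $i$ satisfies
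$$\mathbb E(\bar\omega^i_p\mid\mathcal F_p')=\omega^i_{p-1}\,G_p(U^i_{p-1},V^i_p).$$
* **(A4)** Every nonzero weight $\omega_p^i$ is at least $Z_p/N$.

The usual schemes have equal weights $\omega^i_p=Z_p/N$ and
$$Z_p=\prod_{q=1}^p\frac1N\sum_{i=1}^NG_q(U^i_{q-1},V_q^i).\tag{2}$$
They include the selection transitions of [5] and multinomial, residual, stratified and systematic resampling, with any ordering of the particles. Zero weights allow random population sizes.

In practice the targets are known up to constants. Then $Z_p$ is the particle estimate of the $p$-th constant divided by its true value, and $\mathbb EZ_p=1$. The *defect* of the model is
$$\delta=\mathbb E\Big[\max_{0\le p\le n}(1-Z_p)_+\Big].$$
Shortening the horizon cannot increase it.

**The interacting Metropolis model.** Take $(\pi_p,K_p,L_p)=(\pi,K,L)$ for all $p$. This is the model of [5] started from its target, so the population only has to remain in equilibrium. The associated lazy Metropolis kernel $T$ moves from $u$ as follows.

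* With probability $1/4$, it proposes $v\sim K(u,\cdot)$ and accepts with probability $1\wedge G(u,v)$.
* With probability $1/4$, it proposes $v\sim L(u,\cdot)$ and accepts with probability $1\wedge G(v,u)^{-1}$.
* Otherwise it stays at $u$.

The standard ratio corresponds to $K=L$, and $T$ is then the lazy Metropolis–Hastings kernel.

**Theorem 1.** *Suppose $K=L$. For every admissible $N$-particle model with horizon $n$ and defect $\delta$, and every $F\in\mathcal B_1$,*
$$\operatorname{Var}_\pi(F)\le\beta(L^n)+110\,\delta+440\,Nn\,\mathcal E_T(F).\tag{3}$$
*Consequently, for all $t\ge0$ and all $\mu$ with $\chi^2(\mu|\pi)<\infty$,*
$$\|\mu T^t-\pi\|_{\rm tv}^2\le\chi^2(\mu|\pi)\Big(\beta(L^n)+110\,\delta+e^{-t/(440Nn)}\Big).$$
*For arbitrary $K$ and $L$, both bounds hold with $\delta$ in place of $110\,\delta$ and $4Nn^2$ in place of $440\,Nn$.*

The coefficient $\beta(L^n)$ is the target-independent rate of [5, Theorem 1].

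**Population annealing.** Let $\pi_n\ll\dots\ll\pi_0$ be probability measures on one space, and let $K_p$ be lazy and $\pi_p$-reversible. Stage $p$ selects with the potential $d\pi_p/d\pi_{p-1}$ and then moves each particle with $K_p$. Targets may be repeated, so $n$ counts the moves made by each particle. This is a model of the form (1) with $2n$ steps. Odd steps have $K=L=I$, and step $2p$ has $K=L=K_p$ and $G=1$.

Fix positive weights $r_0,\dots,r_n$ with sum one, and put $r=\min_pr_p$ and $\bar\pi=\sum_pr_p\pi_p$. From a state $x$, simulated tempering [15] draws a label $p$ with probability $r_p\,(d\pi_p/d\bar\pi)(x)$. It then moves with $K_p$, where $K_0(x,\cdot)=\pi_0$. Call this kernel $T$.

**Theorem 2.** *For every admissible $N$-particle version of this population annealing model, with defect $\delta$, and every $t\ge0$,*
$$\|\pi_0T^t-\bar\pi\|_{\rm tv}^2\le108\,\delta+3\exp\Big(-\frac{r\,t}{180\,N}\Big).$$

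We call the weights *balanced* if $r_n$ and $nr$ are bounded below by a positive numerical constant. An example is $r_n=1/2$ and $r_p=1/(2n)$ for $p<n$. The time scale in Theorem 2 is then $O(Nn)$. To sample from $\pi_n$, one draws a last label and keeps the state if that label is $n$. Balanced weights require the normalizing constants up to a bounded factor, a point taken up in Section 4.3.

**General models.** Under (1) alone, let $\bar\pi=\sum_pr_p\,\delta_p\otimes\pi_p$ on the disjoint union of the $S_p$, and let $\mu=\delta_0\otimes\pi_0$. Define a kernel $T$ from $(p,x)$ as follows.

* With probability $1/4$, if $p<n$, draw $v\sim K_{p+1}(x,\cdot)$. Move to $(p+1,v)$ with probability $1\wedge\big(r_{p+1}G_{p+1}(x,v)/r_p\big)$.
* With probability $1/4$, if $p>0$, draw $u\sim L_p(x,\cdot)$. Move to $(p-1,u)$ with probability $1\wedge\big(r_{p-1}/(r_pG_p(u,x))\big)$. If $p=0$, redraw $x$ from $\pi_0$ instead.
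* In all other cases stay at $(p,x)$.

**Theorem 3.** *For every admissible $N$-particle model and every $t\ge0$, the bound*
$$\|\mu T^t-\bar\pi\|^2_{\rm tv}\le1.2\,s+3\exp\Big(-\frac{r\,t}{4\kappa N(n+1)}\Big)$$
*holds in each of the following cases.*

1. *$\kappa=1$ and $s=\delta$.*
2. *$\kappa\ge1$ and $s=\varepsilon+\mathbb P(\min_pZ_p<1/\kappa)$. Here $\varepsilon$ bounds, for every $p$, the total variation distance between $\pi_p$ and the law of a particle of generation $p$ drawn according to its weight (arbitrarily if $Z_p=0$).*

With balanced weights the time scale is $O(\kappa Nn^2)$. Consider a population that samples all its targets accurately. By the second case, it can beat this chain by a superpolynomial factor only by underestimating some normalizing constant by a superpolynomial factor.

### 1.2 Notes and contents

The usual error estimates control the defect. Suppose that (2) holds and $G_p\le g$. Suppose also that the empirical measure of the pairs $(U^i_{p-1},V^i_p)$ estimates $a_p(f)$ with mean absolute error at most $A/\sqrt N$, for all $p$ and $f\in\mathcal B_1$. Bounds of this type are given in [5, Lemma 4]. Since $a_p(G_p)=1$ and $1-\prod x_q\le\sum(1-x_q)_+$ for $x_q\ge0$,
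$$\delta\le ngA/\sqrt N .$$
So if $A$, $g$ and $n$ are polynomial in the size of a problem, the theorems give polynomial time scales for the single chains.

The three-point example of [5, Section 1.2] has a barrier of height $h\ge2$. The indicator $F$ of one well satisfies $\operatorname{Var}_\pi(F)\ge0.24$ and $\mathcal E_T(F)\le e^{-h}/4$. If $\beta(L^n)+110\delta\le1/8$, then (3) forces
$$Nn\ge e^h/1000$$
for every admissible selection. The Arrhenius factor, absent from the mean field rate, reappears in the total cost. The population keeps the advantage that its $N$ moves can be made in parallel.

The closest earlier comparisons concern one generation. Peskun [18] proved that the Metropolis rule is optimal among reversible acceptance rules. Pozza and Zanella [19] showed that a $\pi$-reversible kernel choosing among $N$ proposals gains at most a factor $N$. Kurennoy, Yarullin and Reid [11] showed that independence Metropolis dominates one round of importance resampling. These arguments do not cover a population over many generations, which is in general neither reversible nor exactly $\pi$-distributed.

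For many generations, Machta and Ellis [14] compare population annealing and tempering on model landscapes, and Syed et al. [23] compare their efficiency under simplifying assumptions on mixing. Mathews and Schmidler [16] compare sufficient conditions for the two methods and raise the question of their polynomial equivalence. For simulated tempering, Theorem 2 gives one direction in terms of the actual performance of the particles. On trees, the chain of Theorem 3 is of the type introduced by Sinclair and Jerrum [22]; see also [1, 9]. Golowich et al. [8] couple such a backtracking chain with one particular particle method. We know of no earlier comparison valid for every model, every finite $N$ and every admissible selection.

Several tools are borrowed. Canonical flows come from [21], and extracting a flow from a fast sampler is an idea of [3]. A related link between survival and flows is in [12]. The forward and backward martingales are those of Lyons and Zheng [13], used in discrete time in [17]. Lemma 4 is in the spirit of the martingale analysis of polymer partition functions [4], and Lemma 5 is a standard use of weak Poincaré inequalities [20].

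The results have limits. They give no convergence below an error of order $\sqrt\delta$, and Theorem 1 needs a warm start. Condition (A4) excludes schemes that postpone selection while carrying very small weights. We do not treat parallel tempering.

Section 2 collects the properties of the path measure. Section 3 contains the two estimates on genealogical trees. Section 4 proves the theorems and discusses their sharpness.

## 2 Feynman–Kac models

This section describes the path measure in both directions of time and gives an elementary martingale bound. No particles appear yet.

Let $(Y_0,\dots,Y_n)$ be the coordinate process under
$$\mathbb Q(dy)=\pi_0(dy_0)\prod_{p=1}^nK_p(y_{p-1},dy_p)\,G_p(y_{p-1},y_p).$$
We also write $\mathbb Q$ for its expectation. Set $h_n=1$ and
$$h_{p-1}(u)=\int K_p(u,dv)\,G_p(u,v)\,h_p(v).$$
For a function $\varphi$ on $S_{p-1}\times S_p$, put
$$K_p\varphi(u)=\int K_p(u,dv)\varphi(u,v),\qquad L_p\varphi(v)=\int L_p(v,du)\varphi(u,v).$$

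**Lemma 1.** *Under $\mathbb Q$, the variable $Y_n$ has law $\pi_n$, and $Y$ read backward is a Markov chain with kernels $L_p$. Read forward, it is a Markov chain with kernels*
$$K_p(u,dv)\,G_p(u,v)\,h_p(v)/h_{p-1}(u).$$

*Proof.* Applying (1) for $p=1,\dots,n$ in turn gives $\mathbb Q(dy)=\pi_n(dy_n)\prod_pL_p(y_p,dy_{p-1})$. This is the inversion formula of [5]. Next, integrating out $y_{p+1},\dots,y_n$ in the definition of $\mathbb Q$ leaves the factor $h_p(y_p)$. This identifies the forward kernels. It also shows that $Y_p$ has law $h_p\pi_p$, so $0<h_p(Y_p)<\infty$ almost surely. □

We measure random variables by
$$\|X\|_*=\mathbb Q(1\wedge X^2)^{1/2}.$$
This satisfies the triangle inequality, because $1\wedge|x+y|\le1\wedge|x|+1\wedge|y|$.

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be adapted to a filtration $(\mathcal G_p)$, with $|\xi_p|\le1$. Then*
$$\Big\|\sum_p\big(\xi_p-\mathbb Q(\xi_p\mid\mathcal G_{p-1})\big)\Big\|_*^2\le3\,\mathbb Q\Big(1\wedge\sum_p\xi_p^2\Big).$$

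*Proof.* Let $R_p=\sum_{q\le p}\xi_q^2$ and $\sigma=n\wedge\inf\{p:R_p\ge1\}$. The martingale stopped at $\sigma$ has second moment at most $\mathbb Q(R_\sigma)\le2\,\mathbb Q(1\wedge R_n)$. Stopping changes its final value only on $\{R_n\ge1\}$, an event of probability at most $\mathbb Q(1\wedge R_n)$. □

## 3 Interacting processes

We now fix an admissible $N$-particle model and find what a small defect implies about $\mathbb Q$. Sums over particles run over those of positive weight. By (A3), all ancestors of such particles have positive weight almost surely.

### 3.1 Genealogical trees and Metropolis edges

Let $\Gamma_p$ be the measure that puts mass $\omega_p^i$ on the ancestral line of particle $i$ of generation $p$. By (A2) and (A3), for $f\ge0$,
$$\mathbb E(\Gamma_p(f)\mid\mathcal F_{p-1})=\int\Gamma_{p-1}(dy)\,K_p(y_{p-1},dv)\,G_p(y_{p-1},v)\,f(y,v).$$
Iterating, and using (A1) and (1), we obtain
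$$\mathbb E\Gamma_n=\mathbb Q,\qquad\mathbb E\sum_i\omega_p^i\delta_{U_p^i}=\pi_p,\qquad\mathbb E\big(\Gamma_n(f(y_p))\mid\mathcal F_p\big)=\sum_i\omega_p^i\,(h_pf)(U_p^i).\tag{4}$$

For $\kappa\ge1$, set
$$\zeta_\kappa=1\wedge\kappa\min_pZ_p,\qquad J_\kappa=\mathbb E\big(\zeta_\kappa\,\Gamma_n/Z_n\big),$$
where the integrand is zero if $Z_n=0$. Thus $J_\kappa$ is the law of a sampled ancestral line, discounted when the population has lost weight.

**Lemma 3.** *The marginal of $J_\kappa$ on $(y_{p-1},y_p)$ is at most $\kappa Nc_p$. Moreover $J_1\le\mathbb Q$, and $J_1$ has mass $1-\delta$. In particular, for all $f_p\ge0$,*
$$\mathbb Q\Big(1\wedge\sum_pf_p(Y_{p-1},Y_p)\Big)\le\delta+N\sum_pc_p(f_p).\tag{5}$$

*Proof.* Let $f\ge0$ and $f^i=f(U^i_{p-1},V^i_p)$. A line can pass through the $i$-th pair only if $\bar\omega_p^i>0$. Hence
$$\Gamma_n(f(y_{p-1},y_p))/Z_n\le\sum_if^i\,1_{\{\bar\omega^i_p>0\}}.$$
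If $\bar\omega^i_p>0$, then (A4) gives $Z_{p-1}\le N\omega^i_{p-1}$ and $Z_p\le N\bar\omega_p^i$. Therefore
$$\zeta_\kappa1_{\{\bar\omega_p^i>0\}}\le\kappa N\,(\omega^i_{p-1}\wedge\bar\omega^i_p).$$
By concavity and (A3), the conditional mean of the right side given $\mathcal F_p'$ is at most
$$\kappa N\,\omega^i_{p-1}\big(1\wedge G_p(U^i_{p-1},V^i_p)\big).$$
Multiply by $f^i$, sum over $i$ and use (4). This gives $J_\kappa(f(y_{p-1},y_p))\le\kappa Nc_p(f)$.

Since $\zeta_1\le Z_n$, we have $J_1\le\mathbb E\Gamma_n=\mathbb Q$. The mass of $J_1$ is $\mathbb E\zeta_1=1-\delta$. Writing $\mathbb Q=J_1+(\mathbb Q-J_1)$ gives (5). □

### 3.2 Fluctuations of the total weight

By Lemma 1, the forward kernel of $\mathbb Q$ is a tilt of $K_p$. We bound this tilt by the noise that mutation creates in the total weight. An unbiased selection cannot cancel this noise.

By (4), $M_p=\sum_i\omega_p^ih_p(U_p^i)=\mathbb E(Z_n\mid\mathcal F_p)$ is a martingale of mean one. Define
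$$\Delta_p^i=\omega^i_{p-1}\big(G_p(U^i_{p-1},V^i_p)\,h_p(V^i_p)-h_{p-1}(U^i_{p-1})\big),$$
$$\Omega_p=\{M_p\le2,\ Z_p\ge1/2\},\qquad\Omega=\bigcap_{p=0}^n\Omega_p,\qquad\psi(x)=x^2\wedge|x| .$$

**Lemma 4.** *We have*
$$\mathbb E(Z_n1_{\Omega^c})\le4\delta,\qquad\sum_{p=1}^n\mathbb E\Big(1_{\Omega_{p-1}}\sum_i\psi(\Delta^i_p)\Big)\le21\,\delta .$$

*Proof.* Since $\mathbb EZ_n=1$, we have $\mathbb E(Z_n-1)_+=\mathbb E(1-Z_n)_+\le\delta$. Doob's inequality for $(M_p-1)_+$ gives $\mathbb P(\max_pM_p>2)\le\delta$. Markov's inequality gives $\mathbb P(\min_pZ_p<1/2)\le2\delta$. Hence
$$\mathbb E(Z_n1_{\Omega^c})\le\mathbb P(\Omega^c)+\mathbb E(Z_n-1)_+\le4\delta .$$

By (A3), $\mathbb E(M_p\mid\mathcal F_p')=M_{p-1}+\sum_i\Delta_p^i$. Given $\mathcal F_{p-1}$, the $\Delta_p^i$ are independent and centred. Also $e^{-x}\ge1-x+\psi(x)/e$ for all real $x$. Applying Jensen's inequality to the selection step, we get
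$$\begin{aligned}\mathbb E(e^{-M_p}\mid\mathcal F_{p-1})&\ge e^{-M_{p-1}}\prod_i\mathbb E(e^{-\Delta^i_p}\mid\mathcal F_{p-1})\\&\ge e^{-M_{p-1}}\Big(1+e^{-1}\sum_i\mathbb E(\psi(\Delta^i_p)\mid\mathcal F_{p-1})\Big).\end{aligned}$$
Take expectations and sum over $p$. Since $M_{p-1}\le2$ on $\Omega_{p-1}$ and $\mathbb Ee^{-M_0}\ge e^{-1}$,
$$e^{-3}\sum_p\mathbb E\Big(1_{\Omega_{p-1}}\sum_i\psi(\Delta^i_p)\Big)\le\mathbb Ee^{-Z_n}-e^{-1}\le\mathbb E(1-Z_n)_+\le\delta .$$
Finally, $e^3<21$. □

The next proposition is the main estimate. The sum in (7) would be a martingale for the chain with kernels $K_p$. It is not one under $\mathbb Q$, but it obeys the same kind of bound.

**Proposition 1.** *Let $\varphi_p$ be measurable functions on $S_{p-1}\times S_p$ with $|\varphi_p|\le1$. Then*
$$\Big\|\sum_p\big(\varphi_p(Y_{p-1},Y_p)-L_p\varphi_p(Y_p)\big)\Big\|_*\le\sqrt3\,\Big(\delta+N\sum_pc_p(\varphi_p^2)\Big)^{1/2},\tag{6}$$
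$$\Big\|\sum_p\big(\varphi_p(Y_{p-1},Y_p)-K_p\varphi_p(Y_{p-1})\big)\Big\|_*\le(5+\sqrt3)\Big(\delta+N\sum_pa_p(\varphi_p^2)\Big)^{1/2}.\tag{7}$$

*Proof.* Inequality (6) follows from Lemma 1, Lemma 2 in reversed time, and (5).

For (7), Lemma 1 gives
$$\mathbb Q\big(\varphi_p(Y_{p-1},Y_p)\mid Y_0,\dots,Y_{p-1}\big)=(K_p\varphi_p+B_p)(Y_{p-1}),$$
where
$$B_p(u)=\frac1{h_{p-1}(u)}\int K_p(u,dv)\big(G_p(u,v)h_p(v)-h_{p-1}(u)\big)\varphi_p(u,v).$$
We set $B_p=0$ where $h_{p-1}\notin(0,\infty)$. The sum in (7) is thus a forward martingale plus $\sum_pB_p(Y_{p-1})$. By Lemma 2 and (5), the martingale satisfies the bound in (6), and $c_p\le a_p$.

It remains to bound the drift. Write $\varphi_p^i=\varphi_p(U^i_{p-1},V_p^i)$. By (4) and the first part of Lemma 4,
$$\begin{aligned}\mathbb Q\Big(1\wedge\sum_p|B_p(Y_{p-1})|\Big)&\le4\delta+\sum_p\mathbb E\Big(1_{\Omega_{p-1}}\Gamma_n\big(|B_p(y_{p-1})|\big)\Big)\\&=4\delta+\sum_p\mathbb E\Big(1_{\Omega_{p-1}}\sum_i\omega^i_{p-1}(h_{p-1}|B_p|)(U^i_{p-1})\Big)\\&\le4\delta+\sum_p\mathbb E\Big(1_{\Omega_{p-1}}\sum_i|\Delta_p^i|\,|\varphi_p^i|\Big).\end{aligned}$$
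For $|y|\le1$ we have $|xy|\le\psi(x)+y^2/4$. On $\Omega_{p-1}$, condition (A4) gives $1\le2N\omega^i_{p-1}$ for every particle in the sum. By Lemma 4 and (4), the last expression is therefore at most
$$25\,\delta+\frac N2\sum_p\mathbb E\sum_i\omega^i_{p-1}(\varphi^i_p)^2=25\,\delta+\frac N2\sum_pa_p(\varphi_p^2).$$
Since $1\wedge x^2\le1\wedge|x|$, this gives
$$\Big\|\sum_pB_p(Y_{p-1})\Big\|_*\le5\Big(\delta+N\sum_pa_p(\varphi_p^2)\Big)^{1/2}.$$
The triangle inequality completes the proof. □

## 4 Convergence analysis

We first recall how a functional inequality yields a decay to equilibrium. We then derive such an inequality for each of the three chains.

### 4.1 Stability properties

**Lemma 5.** *Let $T$ be a Markov kernel, reversible for a probability measure $\bar\pi$ and nonnegative definite on $L^2(\bar\pi)$. Let $s\ge0$, $\tau\ge1$, and let $\mu$ be a probability measure.*

*(a) If $\operatorname{Var}_{\bar\pi}(F)\le s+\tau\mathcal E_T(F)$ for all $F\in\mathcal B_1$, then $\operatorname{Var}_{\bar\pi}(T^tf)\le s+\frac14e^{-t/\tau}$ for all $f\in\mathcal B_1$.*

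*(b) If*
$$\bar\pi\big((F-\mu(F))^2\big)\le s+\tau\,\mathcal E_T(F)\qquad\text{for all }F\in\mathcal B_1,\tag{8}$$
*then $\|\mu T^t-\bar\pi\|_{\rm tv}^2\le1.2\,s+3e^{-t/\tau}$.*

*Proof.* Let $v_t=\operatorname{Var}_{\bar\pi}(T^tf)$. Since $I-T^2\ge I-T$,
$$v_t-v_{t+1}\ge\mathcal E_T(T^tf)\ge(v_t-s)/\tau .$$
Together with $v_0\le1/4$, this proves (a).

In (b), the bound is trivial for $t<\tau$. Suppose $t\ge k=\lceil\tau\rceil$, and note that (8) implies the hypothesis of (a). For $\lambda\in[0,1]$ we have $(1-\lambda)\lambda^{2k}\le1/(2ek)$. The spectral theorem then gives $\mathcal E_T(T^tf)\le v_{t-k}/(2ek)$. Applying (8) to $T^tf$, we find
$$\big(\bar\pi(f)-\mu T^tf\big)^2\le s+\frac1{2e}\Big(s+\frac14e^{-(t-k)/\tau}\Big).$$
The claim follows because $k\le2\tau$. □

### 4.2 The comparison theorems

In each proof we fix $F\in\mathcal B_1$.

*Proof of Theorem 1.* Drop the index from $a_p$, $c_p$ and $G_p$. By (1), the accepted moves of $T$ under $\pi$ have law $\frac14(c(du,dv)+c(dv,du))$. So $T$ is reversible and $\mathcal E_T(F)=\frac14c((\nabla F)^2)$. It is nonnegative definite because it is lazy.

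By Lemma 1, $Y_n$ has law $\pi$ and $Y_0$ has conditional law $L^n(Y_n,\cdot)$. Replacing $Y_0$ by an independent copy changes $\mathbb Q((F(Y_n)-F(Y_0))^2)$ by at most $\beta(L^n)$. After this replacement, the expectation is at least $\operatorname{Var}_\pi(F)$. Hence
$$\operatorname{Var}_\pi(F)\le\beta(L^n)+\|F(Y_n)-F(Y_0)\|_*^2.\tag{9}$$
For arbitrary $K$ and $L$, the Cauchy–Schwarz inequality and (5), with $f_p=n(\nabla F)^2$, bound the last term by $\delta+4Nn^2\mathcal E_T(F)$.

Now suppose $K=L$. Exchanging $u$ and $v$ in (1) shows that $G(u,v)G(v,u)=1$ for $a$-almost every $(u,v)$. We split each increment using Barker's acceptance probability [2]. Put
$$\varphi=\frac G{1+G}\,\nabla F,\qquad\text{so that}\qquad\nabla F(u,v)=\varphi(u,v)-\varphi(v,u)\quad a\text{-a.e.}$$
The law of $(Y_{p-1},Y_p)$ is absolutely continuous with respect to $a$. With $H(u)=\int K(u,dv)\varphi(u,v)$, we therefore have, almost surely,
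$$\begin{aligned}F(Y_n)-F(Y_0)={}&\sum_{p=2}^n\big(\varphi(Y_{p-1},Y_p)-H(Y_{p-1})\big)-\sum_{p=1}^{n-1}\big(\varphi(Y_p,Y_{p-1})-H(Y_p)\big)\\&+\varphi(Y_0,Y_1)-\varphi(Y_n,Y_{n-1}).\end{aligned}$$
Indeed, the terms in $H$ cancel.

Let $\sigma^2=\delta+Nn\,c((\nabla F)^2)$. Since $(G/(1+G))^2\le1\wedge G$, we have $a(\varphi^2)\le c((\nabla F)^2)$. So (7) bounds the first sum by $(5+\sqrt3)\sigma$.

Since $L=K$, the second sum has the form (6) for the function $(u,v)\mapsto\varphi(v,u)$. The modulus of this function is at most $|\nabla F|$, so that sum is bounded by $\sqrt3\,\sigma$. By (5), each of the last two terms is bounded by $\sigma$. Thus
$$\|F(Y_n)-F(Y_0)\|_*^2\le(7+2\sqrt3)^2\sigma^2\le110\,\delta+440\,Nn\,\mathcal E_T(F).$$
With (9), this proves (3). The total variation bounds follow from Lemma 5(a) and
$$(\mu T^tf-\pi(f))^2\le\chi^2(\mu|\pi)\operatorname{Var}_\pi(T^tf).\qquad\square$$

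*Proof of Theorem 2.* Let $\mathcal E_p$ be the Dirichlet form of $(\pi_p,K_p)$, so that $\mathcal E_0=\operatorname{Var}_{\pi_0}$. We have
$$\bar\pi(dx)T(x,dy)=\sum_pr_p\,\pi_p(dx)K_p(x,dy).$$
Hence $T$ is reversible and nonnegative definite, and $\mathcal E_T=\sum_pr_p\mathcal E_p\ge r\sum_p\mathcal E_p$.

The kernels now change with time, so we make the drifts cancel within each step. For $p\ge1$, write $K_p=(I+K_p')/2$ and set
$$F_p=(I+K_p)^{-1}F=\frac23\sum_{j\ge0}\Big(-\frac{K'_p}3\Big)^jF,\qquad\varphi_p=\nabla F_p .$$
The series shows that $F_p$ has oscillation at most one, so $|\varphi_p|\le1$. The spectrum of $K_p$ lies in $[0,1]$, so
$$\iint\pi_p(du)K_p(u,dv)\,\varphi_p(u,v)^2=2\mathcal E_p(F_p)\le2\mathcal E_p(F).\tag{10}$$
From $F=F_p+K_pF_p$ we get
$$\begin{aligned}\nabla F(u,v)&=\big(F_p(v)-K_pF_p(u)\big)+\big(K_pF_p(v)-F_p(u)\big)\\&=\big(\varphi_p(u,v)-K_p\varphi_p(u)\big)+\big(\varphi_p(u,v)-L_p\varphi_p(v)\big),\end{aligned}\tag{11}$$
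where the backward kernel $L_p$ is $K_p$ itself.

Fix $1\le q\le n$ and stop the model at step $2q$. Its defect is at most $\delta$, and $Y_{2q}$ has law $\pi_q$ under the corresponding path measure. The path does not move at odd steps. Put $\sigma^2=\delta+2N\sum_{p=0}^n\mathcal E_p(F)$.

Sum (11) over the even steps. Apply Proposition 1 with the function $\varphi_p$ at step $2p$ and the zero function at odd steps. By (10),
$$\|F(Y_{2q})-F(Y_0)\|_*\le(5+2\sqrt3)\,\sigma .$$
Next apply (5) with $f_1(u,v)=(F(u)-\pi_0(F))^2$ and all other terms zero. This gives
$$\|F(Y_0)-\pi_0(F)\|_*^2\le\delta+N\mathcal E_0(F)\le\sigma^2 .$$
Combining the two bounds,
$$\pi_q\big((F-\pi_0(F))^2\big)\le(6+2\sqrt3)^2\sigma^2\le90\,\delta+\frac{180N}r\,\mathcal E_T(F).$$
This also holds for $q=0$, where the left side is $\mathcal E_0(F)$. Averaging with the weights $r_q$ gives (8) with $\mu=\pi_0$, $s=90\delta$ and $\tau=180N/r$. Lemma 5(b) completes the proof. □

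*Proof of Theorem 3.* Here $F=(F_0,\dots,F_n)$, with $F_p$ defined on $S_p$. Put $D_p(u,v)=F_p(v)-F_{p-1}(u)$.

By (1), the moves between levels $p-1$ and $p$ under $\bar\pi$ have law $\frac14(r_{p-1}\wedge r_pG_p)\,a_p$ in either direction. So the lazy kernel $T$ is reversible, and
$$\mathcal E_T(F)\ge\frac r4\Big(\operatorname{Var}_{\pi_0}(F_0)+\sum_pc_p(D_p^2)\Big).$$

Fix $1\le q\le n$, and let $J_\kappa$ be the measure of Lemma 3 for the horizon $q$. In both cases of the theorem,
$$\pi_q(f)\le s+J_\kappa(f(y_q))\qquad\text{for }f\in\mathcal B_1 .$$
In the first case this follows from Lemmas 1 and 3. In the second it holds because $\zeta_\kappa=1$ on $\{\min_pZ_p\ge1/\kappa\}$.

Along any path,
$$(F_q(y_q)-\mu(F))^2\le(n+1)\Big((F_0(y_0)-\mu(F))^2+\sum_{p\le q}D_p(y_{p-1},y_p)^2\Big).$$
We integrate against $J_\kappa$ and use Lemma 3. For the first term, note that the first marginal of $c_1$ is at most $\pi_0$. We obtain
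$$\pi_q\big((F_q-\mu(F))^2\big)\le s+\frac{4\kappa N(n+1)}r\,\mathcal E_T(F).$$
The case $q=0$ is immediate. Averaging over $q$ gives (8), and Lemma 5(b) applies. □

### 4.3 Choice of the weights and sharpness

**The chains can find balanced weights by themselves.** Let $z_p$ be the normalizing constants, with $z_0=1$. Suppose that $z_p/z_{p-1}\in[1/2,2]$ and that $\delta$ is below a small numerical constant. We proceed level by level, as in [7].

Assume that $\hat z_p$ is within a factor $2$ of $z_p$ for all $p<q$. Run the chain on the levels $0,\dots,q$ with weights proportional to
$$q,\quad z_1/\hat z_1,\quad\dots,\quad z_{q-1}/\hat z_{q-1},\quad q\,z_q/\hat z_{q-1}.$$
This requires only the unnormalized targets. We have $r_0\wedge r_q\ge1/28$ and $r\ge1/(28q)$.

By Theorem 2 or 3 at horizon $q$, the final labels of $O(\log(n+1))$ independent runs estimate $r_0$ and $r_q$ within $10\%$, except with probability $1/(10n)$. Since $r_q/r_0=z_q/\hat z_{q-1}$, this gives $z_q$ within a factor $2$. Errors therefore do not accumulate. With probability at least $9/10$ we obtain balanced weights, and the total cost is multiplied by $O(n\log(n+1))$.

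**The product $Nn$ in Theorem 1 has the right order.** Fix $A\ge1$. Let $n\ge2A$, let $N$ be even and let $2\le D\le N$. On $\{0,1\}$, take $\pi$ uniform, $\nu(1)=1/D$ and
$$K=L=(1-\rho)I+\rho\,\nu,\qquad\rho=A/n .$$
Then $\beta(L^n)\le e^{-A}$ and $G(0,1)=D-1$. The lazy Metropolis chain changes state with probability $\rho/(2D)$.

Start with $N/2$ particles at each site, and use systematic resampling with the particles ordered by site. Put $\gamma_p=\sum_i\omega_p^i\delta_{U_p^i}$, $e_1=(1-1/D,\,1/D)$ and $e_2=(1,-1)$. Since $K(u,v)G(u,v)=K(v,u)$, both $\gamma_p(e_1)$ and $(1-\rho)^{-p}\gamma_p(e_2)$ are martingales. Moreover
$$Z_p=2\gamma_p(e_1)-(1-2/D)\,\gamma_p(e_2).$$

Mutation contributes at most $2\rho DZ_{p-1}^2/N$ to the conditional variance of $\gamma_p(e_j)$. Selection changes this quantity by at most $2Z_p/N$, and only if some particle has jumped. Its contribution to the variance is therefore $O(\rho Z_{p-1}^2/N)$. The inequalities of Doob and Gronwall now give
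$$\delta^2\le\mathbb E\max_p(Z_p-1)^2\le C(A)\,D/N .$$
Take $A$ large and then $D=\eta N$ with $\eta$ small. Both $\beta(L^n)$ and $\delta$ are as small as we wish, for all large $n$ and even $N$. Yet the Metropolis chain waits $2\eta Nn/A$ steps on average before it moves.

**The extra factor $n$ in Theorem 3 reflects a real slowdown.** On $\{0,1\}$, let $K_p=L_p=I$, $\pi_p(1)=1/N$ for $p<n$, and $\pi_n(1)=1/2$, with $N\ge2$. Start with exactly one particle at $1$ and use systematic resampling. Then $Z_p=1$ for all $p$, so $\delta=0$.

Take $r_n=1/2$ and $r_p=1/(2n)$ for $p<n$. The function $F(p,x)=xp/n$ has variance at least $1/8$, and $\mathcal E_T(F)=1/(8Nn^2)$. The relaxation time of $T$ is therefore at least $Nn^2$.

**The defect cannot be replaced by the error in the law of one particle.** Let $K=L$ be the lazy simple walk on a cycle of even length $\ell$. Let $\pi$ be uniform except at two opposite sites, whose mass is arbitrarily small. A single particle follows $K$, so its law stays within $4/\ell$ of $\pi$ at all times. Also $\beta(L^n)$ is small once $n\gg\ell^2$. The Metropolis chain, however, is arbitrarily slow.
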